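# A short proof of consistency for the Mancini–Renò threshold estimator of the diffusion function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mancini and Renò (2006) state that, on a fixed time span, their threshold kernel estimator of the diffusion function is consistent at each visited level. The drift is bounded, the diffusion function is bounded, continuous and nowhere zero, and the jumps are either doubly stochastic compound Poisson or Lévy with finite variation. We prove both cases by one short argument, based on Itô's formula and an inequality between real numbers. For a bounded Lipschitz kernel and sampling interval $\delta$, it suffices that the bandwidth $h$ and the threshold $\vartheta$ tend to zero with $\sqrt\delta/h^2\to0$ and $\delta/\vartheta\to0$.

## 1 Introduction

This paper concerns the recovery of the function $\sigma^2(\cdot)$ in the model

$$dX_t=\mu(X_t)dt+\sigma(X_t)dW_t+dJ_t,\qquad t\in[0,T], \tag{1.1}$$

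from equally spaced observations, with $T$ fixed. Mancini and Renò (2006), hereafter MR, discard the increments whose square exceeds a threshold and smooth the remaining squares with a kernel. Their main result is that this estimator is consistent at the levels visited by $X$, under conditions recalled in Section 4. It has two parts, proved separately: Theorem 3.3 for finite jump activity and Theorem 4.2 for Lévy jumps of finite variation.

Our contribution is a single proof of both parts. We view the numerator of the estimator as the squared norm of the vector of thresholded increments, in a norm weighted by the kernel. One inequality and one conditional expectation show that this vector is close to the vector of increments of $\int\sigma(X)dW$, apart from finitely many coordinates which are negligible. The triangle inequality then leaves no cross terms to estimate.

The proof in MR uses the Brownian modulus of continuity, the jump identification theorem later published in Mancini (2009), the occupation time formula, and a version of local time which is càdlàg in space. For infinite activity it adds three lemmas, an assumption on the Lévy density and a small-time iterated logarithm bound. None of these is needed here. Our tools are Itô's formula and isometry, optional stopping, and the fourth moment bound for a stochastic integral. We also prove that the limit of the denominator is positive at a visited level, which MR use without proof.

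Later work has mainly pursued limit distributions, which we do not study. The journal version, Mancini and Renò (2011), adds asymptotic normality. Song and Wang (2017) treat local polynomial estimators. They retain the modulus of continuity and the occupation time formula, and they quote from the journal version a pathwise lemma on small jumps along subsequences. For infinite activity they require $\sqrt\vartheta/h\to0$ and a Blumenthal–Getoor index below one. Park and Wang (2021) and Kim et al. (2021) allow a growing time span, the latter with truncated bipower increments. Mies (2018) handles a smoothly truncated estimator for stationary mixing processes through conditional moments. Our detailed comparison of proofs is with MR and with the tools used by Song and Wang.

The devices we combine have precedents. Pointwise bounds on truncated powers, followed by moment estimates, are standard for integrated volatility (Aït-Sahalia and Jacod, 2009; Jacod and Protter, 2012; Jacod and Reiss, 2014). Our inequality is a variant in the spirit of the hard thresholding bounds of Donoho and Johnstone (1994). Stopping a sum when its predictable weights become large is the device of Lenglart (1977). Smoothing the absolute value is the classical route to Tanaka's formula (Protter, 1990). The discretization of the continuous part follows Florens-Zmirou (1993), Bandi and Phillips (2003) and MR.

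Section 2 gives the assumptions and Section 3 the general theorem. Section 4 recovers the two statements of MR, and Section 5 concludes. The proofs are in Appendix A. Theorem 3.5 of MR, a separate result on the drift and the intensity as $T\to\infty$, is not treated.

## 2 Model setup

All processes are adapted and càdlàg, on a filtered probability space satisfying the usual conditions. Brownian motions and Lévy processes are understood relative to its filtration $(\mathcal F_t)$. We write

$$X=X_0+M+A+J_1,\qquad M_t=\int_0^t\sigma(X_s)dW_s, \tag{2.1}$$

with $X_0\in\mathbb R$ and $A_0=J_{1,0}=0$. In model (1.1), $A$ will collect the drift and the small jumps, and $J_1$ the remaining jumps.

**Assumption 2.1**

1. *$\sigma$ is bounded, continuous and nowhere zero.*
2. *There are a nondecreasing process $V$ with $V_0=0$ and a constant $c$ such that $V_t-ct$ is a martingale and $|A_t-A_s|\le V_t-V_s$ for $s\le t$.*
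3. *Almost surely, $J_1$ is piecewise constant with a finite number $N_T$ of jumps, none of them at time $T$ or at a jump time of $A$.*

**Definition 2.2** *A kernel is a function $K\ge0$ with $\int K=1$. A bandwidth is a deterministic positive sequence $h=h_n\to0$.*

The kernel need not be symmetric or compactly supported. Our notation is as follows:

- $\delta=T/n$, $t_i=i\delta$, and $\Delta_iZ=Z_{t_i}-Z_{t_{i-1}}$ for any process $Z$;
- $K_h(y)=K(y/h)/h$ and, for a fixed level $x$, $k_i=K_h(X_{t_{i-1}}-x)$;
- $\Delta_i\hat Y=\Delta_iX\,I_{\{(\Delta_iX)^2\le\vartheta\}}$, where $\vartheta=\vartheta(\delta)>0$ is the threshold;
- $\Omega_x=\{X_t=x\text{ for some }t\in[0,T]\}$ is the event that $x$ is visited.

The estimator (3.5) of MR is

$$\hat\sigma_n^2(x)=\frac{\sum_{i=1}^nk_i(\Delta_i\hat Y)^2}{D_n},\qquad D_n=\delta\sum_{i=1}^nk_i, \tag{2.2}$$

set to zero when $D_n=0$. Consistency at visited levels means that

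$$P\big(\Omega_x\cap\{|\hat\sigma_n^2(x)-\sigma^2(x)|>\varepsilon\}\big)\to0\quad\text{for all }x\in\mathbb R,\ \varepsilon>0. \tag{2.3}$$

## 3 Threshold estimation: the general result

We first state the inequality which deals with the threshold. One should think of $a$ as $\Delta_iM$ and of $b$ as $\Delta_iA$.

**Lemma 3.1** *For real $a,b$ and $r>0$,*

$$\big((a+b)I_{\{|a+b|\le r\}}-a\big)^2\le2r|b|+\frac{4a^4}{r^2}. \tag{3.1}$$

The right side contains no indicator and no product of $a$ and $b$. Hence we never need to know which small jumps survive the threshold, or how they depend on $W$. For $r=\sqrt\vartheta$ its conditional mean is of order $\delta(\sqrt\vartheta+\delta/\vartheta)$.

Bounding each weight $k_i$ by a multiple of $1/h$ would now leave an error $\sqrt\vartheta/h$, which the hypotheses of MR do not make small. We keep the weights instead. Each $k_i$ is known at time $t_{i-1}$, and their total mass $D_n$ stays bounded in probability, so the factor $1/h$ disappears. The next two propositions control that mass.

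**Proposition 3.2** *Let Assumption 2.1 hold, let $K$ be a continuous kernel, and fix $x$. There is a continuous nondecreasing process $L$ with $L_0=0$ such that, for every continuous $\psi$ and every $t\le T$,*

$$\int_0^tK_h(X_s-x)\,\psi(X_s)\,\sigma^2(X_s)\,ds\to_P\psi(x)L_t\qquad\text{as }h\to0.$$

**Proposition 3.3** *Under the same assumptions, $L_T>0$ almost surely on $\Omega_x$.*

The process $L$ plays the role of the local time at $x$, but we use only an explicit formula for it.

**Theorem 3.4** *Let $X$ satisfy (2.1) and Assumption 2.1, with $T$ fixed. Suppose that*

1. *the kernel $K$ is bounded and Lipschitz;*
2. *the bandwidth satisfies $\sqrt\delta/h^2\to0$;*
3. *$\vartheta\to0$ and $\delta/\vartheta\to0$.*

*Then, for each $x$, the numerator of (2.2) tends in probability to $L_T$ and the denominator to $L_T/\sigma^2(x)$. Moreover, (2.3) holds.*

**Remark 3.5** *The theorem remains true with a different threshold $\vartheta_i$ on each interval, provided $\vartheta^-\le\vartheta_i\le\vartheta^+$ for deterministic positive sequences with $\vartheta^+\to0$ and $\delta/\vartheta^-\to0$. Within these bounds the $\vartheta_i$ may depend on the whole sample. This includes the time-varying thresholds in Remark 3.4 of MR.*

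## 4 Threshold estimation: finite and infinite jump activity

We return to model (1.1) and assume throughout this section the hypotheses common to the two theorems of MR:

- $\mu$ is bounded, and $\sigma$ is bounded and continuous with $\sigma^2>0$;
- the kernel $K$ and its derivative are bounded;
- the bandwidth satisfies $\sqrt{\delta\ln(1/\delta)}/h^2\to0$.

### 4.1 Finite activity

**Corollary 4.1** (Theorem 3.3 of MR) *Let $J_t=\sum_{\ell=1}^{N_t}\gamma_\ell$, where $N$ is a nonexplosive counting process with an intensity, for instance $\lambda(X_{t-})$. If $\vartheta\to0$ and $\delta\ln(1/\delta)/\vartheta\to0$, then (2.3) holds.*

No bound on the intensity and no condition on the jump sizes is required.

### 4.2 Infinite activity

As in MR, write a pure jump Lévy process with Lévy measure $\nu$ as $J=J_1+\tilde J_2$. Here $J_1$ sums the jumps of absolute size above one, and $\tilde J_2$ is the compensated sum of the others.

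**Corollary 4.2** (Theorem 4.2 of MR) *Let $J$ be such a process, with paths of finite variation. If $\vartheta=\delta^\eta$ with $0<\eta<1$, then (2.3) holds.*

**Remark 4.3** *Three further hypotheses of MR are unnecessary here: Assumption 4.1 on the density of $\nu$, the uniform lower bound on $\sigma^2$, and the condition $\delta^\eta/h\to0$.*

## 5 Conclusions

Under Assumption 2.1, finite and infinite jump activity need no separate treatment. The small jumps enter the proof only through the mean of a process dominating their variation. Because the kernel weights are predictable, their effect vanishes without any condition linking the threshold to the bandwidth. We make no claim about jumps of infinite variation, for which the proof of Proposition 3.2 does not apply.

## References

Aït-Sahalia, Y. and J. Jacod (2009). Testing for jumps in a discretely observed process. *Annals of Statistics 37*, 184–222.

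Bandi, F. and P. Phillips (2003). Fully nonparametric estimation of scalar diffusion models. *Econometrica 71*, 241–283.

Donoho, D. and I. Johnstone (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika 81*, 425–455.

Florens-Zmirou, D. (1993). On estimating the diffusion coefficient from discrete observations. *Journal of Applied Probability 30*, 790–804.

Jacod, J. and P. Protter (2012). *Discretization of Processes*. Springer.

Jacod, J. and M. Reiss (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. *Annals of Statistics 42*, 1131–1144.

Kim, J., J. Y. Park, and B. Wang (2021). Estimation of volatility functions in jump diffusions using truncated bipower increments. *Econometric Theory 37*, 926–958.

Lenglart, E. (1977). Relation de domination entre deux processus. *Annales de l'Institut Henri Poincaré B 13*, 171–179.

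Mancini, C. (2009). Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps. *Scandinavian Journal of Statistics 36*, 270–296.

Mancini, C. and R. Renò (2006). Threshold estimation of jump-diffusion models and interest rate modeling. Working paper, version of September 15.

Mancini, C. and R. Renò (2011). Threshold estimation of Markov models with jumps and interest rate modeling. *Journal of Econometrics 160*, 77–92.

Mies, F. (2018). Estimation of state-dependent jump activity and drift for Markovian semimartingales. arXiv:1811.06351.

Park, J. Y. and B. Wang (2021). Nonparametric estimation of jump diffusion models. *Journal of Econometrics 222*, 688–715.

Protter, P. (1990). *Stochastic Integration and Differential Equations*. Springer.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.

Song, Y. and H. Wang (2017). Central limit theorems of local polynomial threshold estimators for diffusion processes with jumps. arXiv:1702.00907.

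## A Mathematical appendix

By translation we take $x=0$. The letter $C$ denotes constants independent of $n$ and $i$. We put $B=A+J_1$, a process of finite variation, and write $B^c$ for $B$ minus the sum of its jumps. Since $\sigma$ is bounded, the Burkholder–Davis–Gundy inequality gives

$$E[(\Delta_iM)^4\mid\mathcal F_{t_{i-1}}]\le C\delta^2. \tag{A.1}$$

**Proof of Lemma 3.1.** If $|a+b|\le r$, the left side is $b^2$. Either $|b|\le2r$, so that $b^2\le2r|b|$, or $|a|\ge|b|-r>|b|/2>r$, so that $b^2\le4a^2\le4a^4/r^2$.

If $|a+b|>r$, the left side is $a^2$. Either $|a|\ge r/2$, so that $a^2\le4a^4/r^2$, or $|a|<r/2<|b|$, so that $a^2\le r|b|$. •

**Proof of Proposition 3.2.** Each path of $X$ is bounded, so by truncation we may assume that $\psi$ is bounded. Set

$$F_h(y)=\int\big(|y-hu|-|hu|\big)K(u)\psi(hu)\,du.$$

Then $F_h'(y)=\int\operatorname{sgn}(y-hu)K(u)\psi(hu)du$, so $|F_h'|\le\sup|\psi|$ and $F_h''=2K_h\psi$. The jumps of $X$ are summable, and Itô's formula reads

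$$\int_0^t(K_h\psi\sigma^2)(X_s)ds=F_h(X_t)-F_h(X_0)-\int_0^tF_h'(X_s)\,d(M+B^c)_s-\sum_{s\le t}\big(F_h(X_s)-F_h(X_{s-})\big).$$

As $h\to0$, we have $F_h(y)\to\psi(0)|y|$ and $F_h'(y)\to\psi(0)g(y)$ for every $y$. Here $g(y)=\operatorname{sgn}y$ for $y\ne0$, and $g(0)=-\int\operatorname{sgn}(u)K(u)du\in[-1,1]$.

Dominated convergence applies to each term on the right. For the $dM$ integral we use the Itô isometry, and the summands are bounded by $\sup|\psi|\,|X_s-X_{s-}|$. The limit in probability is $\psi(0)L_t$, where

$$L_t=|X_t|-|X_0|-\int_0^tg(X_s)dM_s-\int_0^tg(X_s)dB^c_s-\sum_{s\le t}\big(|X_s|-|X_{s-}|\big). \tag{A.2}$$

This process is continuous and starts at zero. Taking $\psi=1$ shows that it is nondecreasing. •

**Proof of Proposition 3.3.** The idea is that, in a time $t$ after hitting zero, $X$ moves by about $\sqrt t$, while (A.2) allows only a move of order $t$ if $L$ stays constant.

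Let $\tau$ be the first time at which $X=0$, with $\tau=T$ if there is none. For $0<t<T$ define the stopping time $S=\tau\wedge(T-t)$.

*First step: as $t\to0$,*

$$p_t:=P\big(|X_{S+t}|\le t^{3/4}\big)\to0. \tag{A.3}$$

For small $t$, the interval $]S,S+t]$ equals $]\tau,\tau+t]$ if $\tau<T$, and $]T-t,T]$ otherwise. In both cases it eventually contains no jump of $J_1$, and $\sup_{S\le s<S+t}|\sigma(X_s)-\sigma(X_S)|\to0$ because $X$ is càdlàg. Also $E|A_{S+t}-A_S|\le ct$. The Itô isometry and bounded convergence therefore give

$$X_{S+t}=X_S+\sigma(X_S)\sqrt t\,G_t+o_P(\sqrt t),\qquad G_t=(W_{S+t}-W_S)/\sqrt t.$$

Put $\zeta_t=X_S/(\sigma(X_S)\sqrt t)$. Since $\inf_{s\le T}|\sigma(X_s)|>0$ almost surely, we get $p_t\le P(|G_t+\zeta_t|\le\varepsilon)+o(1)$ for every $\varepsilon>0$. The variable $G_t$ is standard normal and independent of $\mathcal F_S$, while $\zeta_t$ is $\mathcal F_S$-measurable. The last probability is thus at most $\varepsilon$, which proves (A.3).

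On $\Omega_0\cap\{\tau=T\}$ we have $X_{S+t}=0$ for every $t$. By (A.3), this event is null.

*Second step: $L_T>0$ almost surely on $\{\tau<T\}$.* Define

$$\rho=T\wedge\inf\{u>\tau:L_u\ne L_\tau\text{ or }J_{1,u}\ne J_{1,\tau}\},\qquad U_u=\int_\tau^ug(X_s)dM_s+V_u-V_\tau.$$

The last two terms of (A.2) together vary by no more than the variation of $B$. Hence $|X_u|\le U_u$ for $\tau\le u<\rho$. Since $U_\tau=0$ and $U$ jumps only upwards, $U\ge0$ on the closed interval $[\tau,\rho]$. Optional stopping gives $E\,U_{(\tau+t)\wedge\rho}\le ct$.

On $\{\rho>\tau+t\}$ we have $S=\tau$, so Markov's inequality yields

$$P(\rho>\tau+t)\le p_t+P\big(U_{(\tau+t)\wedge\rho}>t^{3/4}\big)\le p_t+ct^{1/4}\to0.$$

Thus $\rho=\tau$ almost surely. On $\{\tau<T\}$ the process $J_1$ is constant just after $\tau$, so $L$ is not, and $L_T>0$. •

**Proof of Theorem 3.4.** For $z\in\mathbb R^n$ define the random seminorm $\|z\|=(\sum_ik_iz_i^2)^{1/2}$. Write $\Delta\hat Y$ and $\Delta M$ for the vectors of increments, so that $\hat\sigma_n^2(0)=\|\Delta\hat Y\|^2/D_n$.

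*First step: the weights.* Since $K$ is Lipschitz,

$$\sum_i\int_{t_{i-1}}^{t_i}|k_i-K_h(X_s)|\,ds\le\frac C{h^2}\sum_i\int_{t_{i-1}}^{t_i}|X_s-X_{t_{i-1}}|\,ds=O_P\Big(\frac{\sqrt\delta}{h^2}\Big).$$

Indeed, the contribution of $M$ to the last sum has mean at most $C\sqrt\delta$, and that of $B$ is at most $\delta$ times its total variation. Proposition 3.2, with $\psi=\sigma^{-2}$ and with $\psi=1$, now gives

$$D_n\to_P\frac{L_T}{\sigma^2(0)},\qquad\sum_ik_i\int_{t_{i-1}}^{t_i}\sigma^2(X_s)ds\to_PL_T. \tag{A.4}$$

*Second step: the continuous martingale.* The variables $k_i\big((\Delta_iM)^2-\int_{t_{i-1}}^{t_i}\sigma^2(X_s)ds\big)$ are martingale differences. By (A.1) and $k_i\le C/h$, their sum has second moment at most $C\delta/h^2\to0$. With (A.4), this shows that $\|\Delta M\|^2\to_PL_T$.

*Third step: the threshold.* We show that $\|\Delta\hat Y-\Delta M\|\to_P0$. If $J_1$ does not jump in $]t_{i-1},t_i]$, Lemma 3.1 gives

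$$(\Delta_i\hat Y-\Delta_iM)^2\le\xi_i:=2\sqrt\vartheta\,\Delta_iV+4(\Delta_iM)^4/\vartheta.$$

At each of the $N_T$ jump times of $J_1$, the increment of $X$ over the interval containing it tends to a nonzero limit. So, almost surely for large $n$, $\Delta_i\hat Y=0$ on all such intervals. Applying the Cauchy–Schwarz inequality to them, we then have

$$\|\Delta\hat Y-\Delta M\|^2\le\sum_ik_i\xi_i+\frac Ch\Big(N_T\sum_i(\Delta_iM)^4\Big)^{1/2}.$$

The last term is $O_P(\sqrt\delta/h)$ by (A.1), and so tends to zero.

For the first term, Assumption 2.1 and (A.1) give $E[\xi_i\mid\mathcal F_{t_{i-1}}]\le\delta\epsilon_n$, where $\epsilon_n=C(\sqrt\vartheta+\delta/\vartheta)\to0$. Fix $m>0$ and let

$$k_i'=k_i\,I_{\{\delta(k_1+\dots+k_i)\le m\}}.$$

These weights are $\mathcal F_{t_{i-1}}$-measurable, satisfy $\delta\sum_ik_i'\le m$, and coincide with the $k_i$ when $D_n\le m$. Hence $E\sum_ik_i'\xi_i\le m\epsilon_n$, and

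$$P\Big(\sum_ik_i\xi_i>\varepsilon\Big)\le P(D_n>m)+\frac{m\epsilon_n}{\varepsilon}.$$

By (A.4), $D_n$ is bounded in probability. Letting $n\to\infty$ and then $m\to\infty$ completes this step.

The triangle inequality now yields $\|\Delta\hat Y\|^2\to_PL_T$. Dividing by $D_n$ and using (A.4) and Proposition 3.3, we obtain (2.3). •

**Proof of Remark 3.5.** The threshold enters only in the third step. Lemma 3.1 holds pathwise with $r=\sqrt{\vartheta_i}$, so that step is unchanged with $\xi_i=2\sqrt{\vartheta^+}\Delta_iV+4(\Delta_iM)^4/\vartheta^-$ and $\epsilon_n=C(\sqrt{\vartheta^+}+\delta/\vartheta^-)$. •

**Proof of Corollaries 4.1 and 4.2.** The conditions on $\sigma$, $K$, $h$ and $\vartheta$ imply those of Theorem 3.4. It remains to check parts 2 and 3 of Assumption 2.1. Let $\bar\mu=\sup|\mu|$.

For Corollary 4.1, take $J_1=J$, $A_t=\int_0^t\mu(X_s)ds$, $V_t=\bar\mu t$ and $c=\bar\mu$.

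For Corollary 4.2, a Lévy process of finite variation has $v=\int_{|y|\le1}|y|\,\nu(dy)<\infty$ (Sato, 1999, Theorem 21.9). Take

$$A_t=\int_0^t\mu(X_s)ds+\tilde J_{2,t},\qquad V_t=(\bar\mu+v)t+\sum_{s\le t}|\tilde J_{2,s}-\tilde J_{2,s-}|.$$

Then $V$ dominates the increments of $A$. It is a Lévy process with mean $(\bar\mu+2v)t$, so we may take $c=\bar\mu+2v$.

In both cases $A$ and $J_1$ have no common jump. The jumps of $J_1$ are finite in number and occur with an intensity, so almost surely none falls at the fixed time $T$. •
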